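# Energy Optimal Control for $N$ Quantum Systems Evolving on $SU(1,1)$: Existence and Uniqueness for Separated Transfers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ controllable systems with $SU(1,1)$ symmetry that differ only in their drift frequencies and share one scalar field, with a parabolic or hyperbolic control term. One nonzero phase space vector of each system is to be steered to a target, with prescribed total rotation, in a given time and with least energy. Assume that the transfer is separated; it suffices that the first vector makes more than one turn and each subsequent vector gains more than one turn on its predecessor. Then, for every $N$ and every duration, there is exactly one optimal control. It is a finite-gap extremal with one gap at each controlled frequency. Conversely, every extremal with this interlacing property is the unique global minimizer between any two of its states. As an application, there is exactly one potential of least $L^2$ norm with finitely many prescribed Dirichlet eigenvalues.

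## I. Introduction

Minimum energy control of quantum systems is well developed in low dimensions. The extremals for two and three levels are given by elliptic functions [3, 4], as are those of the related elastic problems on three-dimensional groups [5]. Deciding which extremal is globally optimal is much harder, even for Euler's elastica [6]. When one field drives many systems with different frequencies, the optimum can be computed explicitly if the field enters additively [7]. For bilinear coupling it is usually sought numerically [8].

This paper treats a bilinear problem of arbitrary dimension. Identifying $SU(1,1)$ with $SL(2,\mathbb R)$, we consider

$$
\dot X_j=[A(z_j)+u(t)B]X_j,\qquad X_j(0)=I,\qquad j=1,\dots,N, \tag{1}
$$

where

$$
A(z)=\begin{pmatrix}0&1\\-z&0\end{pmatrix},\qquad
B=\begin{pmatrix}-b/2&0\\ a&b/2\end{pmatrix},\qquad z_1<\dots<z_N .
$$

We put $D(z)=a^2+b^2z$ and assume throughout that $D_j:=D(z_j)>0$.

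Wu, Li, Zhang and Tarn [1] describe a single system by $\alpha=2\operatorname{Tr}AB$, $\beta=2\operatorname{Tr}A^2$ and $\gamma=2\operatorname{Tr}B^2$. Here these equal $2a$, $-4z_j$ and $b^2$, and $D_j>0$ is their controllability condition [2]. Up to changes of basis, (1) is therefore the general family of controllable systems with distinct $\beta$, common $\alpha$ and common $\gamma\ge0$. The case $b=0$ describes oscillators with modulated stiffness. The case $a=0$ describes degenerate parametric amplifiers.

The mean position and momentum of the $j$th oscillator evolve by $\psi_j(t)=X_j(t)\psi_j(0)$. We wish to steer these $N$ nonzero vectors to given targets, with given total rotations, in a fixed time $T$, while minimizing

$$
J(u)=\int_0^Tu(t)^2\,dt .
$$

For $N=1$, the normal extremals were expressed in [1] through the Weierstrass function. They were obtained there as candidates for optimality. Our main result, Theorem 4.6, determines the optimum for every $N$, every $T>0$ and every transfer that is separated in the sense of Section II. The optimum exists and is unique, and it is recognized by $N$ algebraic positivity conditions on the initial costate. No smallness of the field or rotating wave approximation is assumed.

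The integrable structure that we use is classical. The extremal equations are of Garnier–Gaudin type [9], and for $b=0$ their solutions are the finite-gap potentials of KdV theory [10]. Fields of extremals are also a standard tool [11]. The separation condition counts zeros of Wronskians, as in [12], and plays the part of Ingham's gap condition [13] in the linear theory. The new points are that the interlacing Liouville tori are graphs over the phases, and that their trajectories realize every separated transfer.

Section II fixes notation. Section III derives the conserved quantities and excludes abnormal lifts of interlacing extremals. Section IV proves optimality and existence. Section V gives examples, and Section VI concludes.

## II. Preliminaries on the Control System on $SU(1,1)^N$

Write

$$
\psi_j=(y_j,v_j)=e^{\ell_j}(\sin\varphi_j,\cos\varphi_j).
$$

The state is $x=(\ell,\varphi)\in\mathbb R^{2N}$. The angles are followed continuously and are not reduced modulo $2\pi$.

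Let $\psi_0=(b,-a)$, and fix an angle $\varphi_0$ for it. Put $z_0=-a^2/b^2$ if $b\neq0$, and $z_0=-\infty$ if $b=0$. Then $z_0<z_1$. For $b\ne0$ the line $\mathbb R\psi_0$ is invariant under $A(z_0)$ and $B$.

Set $\vartheta_j=\varphi_j-\varphi_{j-1}$. A pair of states $(x,x')$ is **separated** if, for each $j=1,\dots,N$, there is an integer $k_j$ with

$$
\vartheta_j<k_j\pi<(k_j+1)\pi<\vartheta_j' . \tag{2}
$$

This holds whenever $\vartheta'_j-\vartheta_j>2\pi$ for all $j$. It places no restriction on the amplitudes.

A time dependent quadratic form $Q[y,v]=Fv^2+2Gyv+Hy^2$ is *invariant at $z$* if it is constant along all solutions of $\dot\psi=[A(z)+uB]\psi$. Equivalently,

$$
\dot F=-buF-2G,\qquad \dot G=(z-au)F-H,\qquad \dot H=buH+2(z-au)G. \tag{3}
$$

The determinant $\det Q=FH-G^2$ and its polarization $\langle Q,Q'\rangle$ are constant for such forms. We shall use the elementary fact that

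$$
Q \text{ definite},\quad \langle Q,Q'\rangle=0,\quad Q'\ne0\quad\Longrightarrow\quad \det Q'<0. \tag{4}
$$

In the maximum principle [11], the costates are row vectors with $\dot\lambda_j=-\lambda_j[A(z_j)+uB]$. We encode them by the forms

$$
Q_j[e]=(\lambda_je)\det(\psi_j,e). \tag{5}
$$

Then $Q_j$ is invariant at $z_j$, $Q_j[\psi_j]=0$, and $\det Q_j=-\mu_j^2/4$. Here $\mu_j=\lambda_j\psi_j$ is the conserved momentum conjugate to $\ell_j$.

The coefficients of $Q_j$ satisfy $\lambda_jB\psi_j=aF_j-bG_j$ and $\lambda_jA(z_j)\psi_j=-z_jF_j-H_j$. The normal extremals therefore have control and Hamiltonian

$$
u=\sum_j(aF_j-bG_j),\qquad h=\tfrac12u^2-\sum_j(z_jF_j+H_j). \tag{6}
$$

An *abnormal lift* of a trajectory is a nonzero costate for which the first sum in (6) vanishes identically.

**Lemma 2.1.** *Fix a continuous control on an interval. Let $P(z,t)\not\equiv0$ and $P'(z,t)$ be forms that are polynomial in $z$ and invariant at every $z$. Then $P'=r(z)P$ for a rational function $r$.*

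*Proof.* Let $d$ be the degree of $P$, and let subscripts denote coefficients of powers of $z$. The top coefficients in (3) give $F_d=G_d=0$ and $F_{d-1}=H_d\not\equiv0$. Hence $\det P=H_d^2z^{2d-1}+\cdots$, which is positive for large $z$.

The form $P''=\langle P,P\rangle P'-\langle P,P'\rangle P$ is also polynomial and invariant, and it is orthogonal to $P$. By (4), $\det P''\le0$ for large $z$. The first paragraph, applied to $P''$, forces $P''=0$. ∎

## III. Conserved Quantities and the Abnormal Extremal

Along a normal extremal, put $k=\sum_j(b^2H_j-a^2F_j)$ and $\Pi(z)=\prod_j(z-z_j)$. Define

$$
L(z)=2v^2-2bu\,yv+(2z+k)y^2+\sum_{j=1}^N\frac{D_jQ_j}{z-z_j},\qquad P=\Pi L,\qquad R=\det P. \tag{7}
$$

**Theorem 3.1.** *The form $P(z)$ is invariant at every $z$. Moreover,*

$$
\det L=4z+D(z)\rho(z),\qquad
\rho(z)=\sum_j\left[\frac{I_j}{z-z_j}-\frac{D_j\mu_j^2}{4(z-z_j)^2}\right], \tag{8}
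$$

*where the $I_j$ are Poisson commuting first integrals with $\sum_jI_j=-2h$.*

*Proof.* Substitute $L$ into (3). The polar parts agree because $Q_j$ is invariant at $z_j$. The polynomial parts agree because

$$
b\dot u=k+2au-\sum_jD_jF_j,\qquad \dot k=bu(k+2au)+2\sum_jD_jG_j ,
$$

both of which follow from (3) and (6).

To a form $Q$ and a number $z$, assign the coordinates

$$
w=\big(zF+H,\ \ aF-bG,\ \ b(zF-H)+2aG\big).
$$

Expansion gives

$$
q_z(w):=b^2w_1^2+4aw_1w_2-4zw_2^2-w_3^2=4D(z)\det Q, \tag{9}
$$

$$
2Q[\psi_0]=b^2w_1+2aw_2-bw_3. \tag{10}
$$

Let $w^j$ be the coordinates of $Q_j$ at $z_j$, and put $W(z)=\sum_jw^j/(z-z_j)$. By (7), the coordinates of $L(z)$ at $z$ are

$$
D(z)W(z)+(4z,2a,0). \tag{11}
$$

Inserting these into (9) gives $\det L=4z+D\rho$ with $\rho=2W_1+\frac14q_z(W)$. This function has the double poles shown in (8), and it equals $-2h/z+O(z^{-2})$ at infinity.

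In the new coordinates, (3) reads

$$
\dot w_1=-uw_3,\qquad \dot w_2=-w_3,\qquad \dot w_3=4zw_2-2aw_1-u(b^2w_1+2aw_2).
$$

For each constant $u$, this is the flow of the Hamiltonian $uw_2-w_1$. Hence

$$
\{w^j_l,w^j_m\}=\tfrac12\epsilon_{lmn}\,\partial_nq_{z_j}(w^j),
$$

and the variables of different systems commute.

Let $\Gamma(z)$ be the gradient of $\rho(z)$ with respect to $W(z)$. Then

$$
\sum_j\frac{\nabla q_{z_j}(w^j)}{z-z_j}=4\Gamma(z)+(-8,8u,0),
$$

and the last vector does not depend on $z$. Partial fractions now give

$$
\{\rho(z),\rho(\zeta)\}=\frac{2}{z-\zeta}\det\big(\Gamma(z),\Gamma(\zeta),\Gamma(\zeta)-\Gamma(z)\big)=0 .
$$

Taking residues shows that the $I_j$ commute. ∎

We call a normal extremal **interlacing** if $L(z)$ is positive definite at some point of each interval $(z_{j-1},z_j)$, $j=1,\dots,N$. This is an open condition. By Theorem 3.1 it does not depend on time.

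**Lemma 3.2.** *For an interlacing extremal,*

$$
R(z)=4(z-E_0^+)\prod_{j=1}^N(z-E_j^-)(z-E_j^+),
$$

*where*

$$
z_0\le E_0^+<E_1^-\le z_1\le E_1^+<\dots<E_N^-\le z_N\le E_N^+ .
$$

*The form $L$ is positive definite on the bands $(E_{j-1}^+,E_j^-)$ and on $(E_N^+,\infty)$.*

*For each $e\ne0$, the polynomial $P(z)[e]$ has exactly one root in each gap $[E_j^-,E_j^+]$. For $e=\psi_j$, the root in the $j$th gap is $z_j$. For $e=\psi_0$, there is no root in $(z_0,E_1^-)$.*

*Proof.* By (7), $L$ is positive definite for large $z$. Thus $R>0$ at some point of each of the $N+1$ intervals into which $z_1,\dots,z_N$ divide $(z_0,\infty)$.

On the other hand, $R(z_j)\le0$. If $b\neq0$ then $R(z_0)\le0$ by (8), and if $b=0$ then $R$ is negative near $-\infty$. These sign conditions account for all $2N+1$ roots of $R$, with multiplicity.

The polynomial $P[e]$ has degree at most $N+1$, and it has the sign of $\Pi$ on the bands. It therefore has an odd number of roots in each gap, and hence exactly one. We have $P(z_j)[\psi_j]=0$ by (5).

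Finally, (10) and (11) give

$$
L(z)[\psi_0]=D(z)\Big(2+\sum_j\frac{Q_j[\psi_0]}{z-z_j}\Big).
$$

So $P[\psi_0]$ is $D(z)$ times a polynomial of degree $N$, all of whose roots lie in the gaps. ∎

**Theorem 3.3.** *On every time interval of positive length, the trajectory of an interlacing extremal has no abnormal lift.*

*Proof.* Adding an abnormal lift to the costate gives another normal lift of the same trajectory. Let $L'\neq0$ be the difference of the two forms (7). Lemma 2.1 gives $L'=r(z)L$. Comparing coefficients of $v^2$ shows that $r=O(1/z)$, so $r$ has a finite pole $z_*$.

Since $rP$ is a polynomial, $P(z_*)=0$. Thus $z_*$ is a multiple root of $R$. By Lemma 3.2, $z_*=z_j$ for some $j$, and the root is exactly double. Hence $L$ is regular and definite at $z_j$.

The residue of $L'$ at $z_j$ is then a nonzero multiple of a definite form. But this residue vanishes on $\psi_j$ by (5), a contradiction. ∎

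*Remark.* Write $P[0,1]=2\prod_j(z-\xi_j)$. The first equation in (3) yields the Dubrovin equations [10]

$$
\dot\xi_j^{\,2}=-R(\xi_j)\Big/\prod_{i\ne j}(\xi_j-\xi_i)^2 .
$$

For $b=0$ the control is given by $au=2\sum_j(z_j-\xi_j)$. For $b\ne0$, equations (3) and (11) give

$$
bu=-\frac{\dot f}{f}-\frac{2a}{b}\Big(1-\frac2f\Big),\qquad f=2\prod_j\frac{z_0-\xi_j}{z_0-z_j}.
$$

Thus interlacing controls are obtained by inverting hyperelliptic integrals of genus at most $N$.

## IV. Optimal Control Function for the Normal Extremal

For an interlacing extremal, put $\Lambda^2=\max(1,E_N^+)$. Put $\sigma=2$ if $b=0$, and $\sigma=1$ otherwise. Constants in this section are uniform when $(z_1,\dots,z_N)$ ranges over a compact set of admissible values.

**Lemma 4.1.** *Along an interlacing extremal:*

1. *The coefficients of $\widetilde P(z)[y,v]=\Lambda^{-2N-2}P(\Lambda^2z)[y,\Lambda v]$ are uniformly bounded.*
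2. *The quantities $h$ and $F_j$ are $O(\Lambda^{2\sigma})$.*
3. *The costate is $O(\Lambda^{2\sigma})$ on any compact set of states. When $b=0$, we assume here that no two $y_j$ vanish together on that set.*

*Proof.* If $b\ne0$, all roots of $R$ except $E_N^+$ are bounded. If $b=0$, then $\det L=4z+O(1/z)$, so the roots of $R$ sum to $2\sum_j z_j$. In both cases all the roots are $O(\Lambda^2)$.

Let $e_*=(1,-a/b)$ if $b\ne0$, and $e_*=(1,0)$ if $b=0$. The polynomials $P[0,1]$ and $P[e_*]$ have leading coefficient $2$ and degrees $N$ and $N+1$. Each has $N$ roots in the gaps.

For $b\ne0$, the remaining root of $P[e_*]$ is $z_0$. For $b=0$ it is $O(\Lambda^2)$, because the roots sum to $\sum_jz_j-k/2$ and $k=2\sum_j(\xi_j-z_j)$.

Hence $\widetilde P$ has bounded coefficients on two uniformly independent vectors. Its determinant $\Lambda^{-4N-2}R(\Lambda^2z)$ also has bounded coefficients. This proves (1).

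For (2), use

$$
D_jF_j\Pi'(z_j)=2\prod_i(z_j-\xi_i).
$$

Only $\xi_N$ and, when $b=0$, $\xi_1$ can be unbounded, which gives the bound on $F_j$. In the expansion of $R/\Pi^2$ at infinity, the constant term is $-2b^2h$. For $b=0$, the coefficient of $1/z$ is $-2a^2h$. These give the bound on $h$.

For (3), suppose first that $b\ne0$. Each of $P[0,1]$, $P[e_*]$ and $R$ then has at most one unbounded root. Therefore $P(z_j)=O(\Lambda^2)$, and (5) gives the claim.

Suppose that $b=0$. At most three roots of $R$ are unbounded, so $\mu_j=O(\Lambda^3)$. If $y_j$ is bounded away from zero, then $F_j$ and $\mu_j$ determine $\lambda_j$, and they give $Q_j=O(\Lambda^4)$. At each state this covers all indices except possibly one. Expanding $P/\Pi$ at infinity and using (1) gives $\sum_jQ_j=O(\Lambda^4)$, which covers the remaining index. ∎

Let $p_j$ be the momentum conjugate to $\varphi_j$. The forms $Q_j$ depend only on $\mu$, $p$ and the class of $\varphi$ in $\mathbb T^N=(\mathbb R/\pi\mathbb Z)^N$.

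**Lemma 4.2.** *Every interlacing extremal is defined for all time. It lies in the graph of $dS$ for a real analytic function*

$$
S(\ell,\varphi)=\mu\cdot\ell+S_0(\varphi).
$$

*The differential $dS_0$ is $\pi\mathbb Z^N$-periodic, and $I_1,\dots,I_N,h$ are constant on the graph.*

*Proof.* Fix the values of $\mu$ and $I$ along the extremal. Consider the set of interlacing points $(\varphi,p)\in T^*\mathbb T^N$ with these values. It is bounded by Lemma 4.1(1). It is closed, because a limit of positive forms with a fixed positive determinant is positive definite. The extremal therefore exists for all time. Let $\Sigma$ be the connected component containing it.

We claim that the matrix $\partial I/\partial p$ is nonsingular on $\Sigma$. Take a variation with $\delta\varphi=\delta\mu=\delta I=0$. By (5), $\delta Q_j$ is a multiple of $\det(\psi_j,\cdot)^2$, so $q_{z_j}(\delta w^j)=0$. Consequently $q_z(\delta W(z))$ has only simple poles. It is also $O(1/z)$ at infinity. By (9) and (11),

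$$
\det\delta L(z)=\frac{D(z)}4\,q_z(\delta W(z))=D(z)\frac{M(z)}{\Pi(z)},\qquad \deg M\le N-1 ,
$$

for some polynomial $M$.

Since $\delta(\det L)=0$, we have $\langle L,\delta L\rangle=0$. By (4), $\det\delta L\le0$ on all $N+1$ bands. There $D>0$, while the sign of $\Pi$ alternates from band to band. A nonzero $M$ would need $N$ sign changes, so $M=0$. Now (4) gives $\delta L=0$, and hence $\delta p=0$. This proves the claim.

The projection $\Sigma\to\mathbb T^N$ is therefore a finite covering. By Theorem 3.1, $\Sigma$ is Lagrangian. Its universal cover is thus the graph of a differential $dS_0$ over $\mathbb R^N$, which is periodic under a sublattice of finite index.

For $n\in\mathbb Z^N$, the function $S_0(\varphi+\pi n)-S_0(\varphi)$ is periodic under that sublattice, so it has a critical point. The two corresponding sheets of the covering meet there, and so they coincide. Hence $dS_0$ is $\pi\mathbb Z^N$-periodic. ∎

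**Theorem 4.3.** *On every interval $[0,T]$, an interlacing control is the unique minimizer of $J$ among the $L^2$ controls with the same initial and final states. Its costate is unique. The map from the initial costate to the final state is a local diffeomorphism at this costate.*

*Proof.* Write the state equation as $\dot x=f_A(x)+uf_B(x)$, and set $u_*(x)=dS(f_B)$. Lemma 4.2 says that $dS(f_A)+\frac12u_*^2=h$ everywhere. For any control $\tilde u$ with trajectory $\tilde x$ from $x$ to $x'$, integration of $\frac d{dt}S(\tilde x)$ gives

$$
J(\tilde u)=2\big[S(x')-S(x)-hT\big]+\int_0^T\big(\tilde u-u_*(\tilde x)\big)^2dt. \tag{12}
$$

The last integral vanishes exactly for the solution of the feedback equation $\dot x=f:=f_A+u_*f_B$. That solution is the given trajectory. Uniqueness of the costate follows from Theorem 3.3.

Next, write a general covector as $dS+\eta$. The Hamiltonian becomes $h+\eta f+\frac12(\eta f_B)^2$. Its linearized flow along $\eta=0$ is

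$$
\delta\dot\eta=-\delta\eta\,df,\qquad \delta\dot x=df\,\delta x+(\delta\eta f_B)f_B .
$$

Hence $\frac d{dt}(\delta\eta\,\delta x)=(\delta\eta f_B)^2$. If $\delta x(0)=\delta x(T)=0$, then $\delta\eta f_B\equiv0$ and $\delta x\equiv0$. A nonzero $\delta\eta$ would then be an abnormal lift, contrary to Theorem 3.3. ∎

To prove that interlacing extremals realize every separated transfer, we need two compactness statements.

**Lemma 4.4.** *For each $T_0>0$ there is a constant $C$ such that every interlacing extremal on $[0,T]$, with $T\ge T_0$, satisfies*

$$
\Lambda^{2\sigma}\le C\,(1+J(u)).
$$

*Proof.* Otherwise there is a sequence with $\Lambda\to\infty$ and $J/\Lambda^{2\sigma}\to0$. Choose subintervals of length $1/\Lambda$ on which the mean of $u^2/\Lambda^{2\sigma}$ tends to zero.

Rescale these subintervals to $[0,1]$, and substitute $v=\Lambda\tilde v$ and $z=\Lambda^2\tilde z$. The coefficients $au$ and $bu$ become $au/\Lambda^2$ and $bu/\Lambda$. Both tend to zero in $L^2(0,1)$.

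By Lemma 4.1(1), a subsequence of the forms $\widetilde P$ converges to a polynomial form that is invariant for the zero control. By Lemma 3.2, its determinant is

$$
4z^{2N-2}(z-e_0)(z-e_1)(z-1),\qquad e_0,e_1\le0 .
$$

By Lemma 2.1, the limit is $r(z)(v^2+zy^2)$. Its determinant is then $zr(z)^2$, which cannot have a simple root at $z=1$. ∎

**Lemma 4.5.** *Suppose that the initial states, initial costates, durations and parameters $z_j$ of a sequence of interlacing extremals converge, with admissible limiting parameters. If the limiting pair of endpoints is separated, then the limiting extremal is interlacing.*

*Proof.* The polynomials $R$ converge, so $\Lambda$ is bounded. By Lemma 4.1(1) the controls are bounded, and the extremals converge uniformly on bounded time intervals.

If no band shrinks to a point, the limiting form $L$ is positive definite on each limiting band, and we are done. Suppose instead that $(E_{j-1}^+,E_j^-)$ shrinks to a point $\zeta$. Then $z_{j-1}\le\zeta\le z_j$.

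Say that two moving vectors *do not pass each other* if the difference of their angles stays in a single interval $[m\pi,(m+1)\pi]$. This property is preserved under uniform limits. It holds for two vectors that are never parallel, and for two solutions with the same $z$.

In the limit, write $P=(z-\zeta)^dP_1$ with $P_1(\zeta)\neq0$. At least one side of $\zeta$ lies in a limiting gap, or below the first band, so $\det P_1(\zeta)\le0$. Choose a nonzero real solution $\phi$ at $z=\zeta$ with $P_1(\zeta)[\phi]=0$.

We claim that $\phi$ and $\psi_j$ do not pass each other. This is clear if $\zeta=z_j$. Otherwise take $z\in(\zeta,z_j)$. For all late members of the sequence, $z$ lies in the $j$th gap. The null lines of $P(z)$ are then real, and by Lemma 3.2 they never contain $\psi_j$.

Pass to the limit along the sequence, and then let $z\downarrow\zeta$. The null lines of a nonzero binary form depend continuously on the form. Thus one of these lines tends to $\mathbb R\phi$, which proves the claim.

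The same argument with $z\in(z_{j-1},\zeta)$ shows that $\phi$ and $\psi_{j-1}$ do not pass each other. For $j=1$ it uses the last assertion of Lemma 3.2. If $\zeta=z_0$, it uses the invariance of $\mathbb R\psi_0$ instead.

It follows that $\vartheta_j(t)$ stays in an interval $[m\pi,(m+2)\pi]$. Its interior contains only one multiple of $\pi$, which contradicts (2). ∎

**Theorem 4.6 (main theorem).** *Let $z_1<\dots<z_N$ satisfy $a^2+b^2z_1>0$. For every separated pair $(x,x')$ and every $T>0$, exactly one interlacing extremal goes from $x$ to $x'$ in time $T$.*

*Its control is the unique minimizer of $J$ for this transfer. Its initial costate and the minimal energy are real analytic in $(x,x',T,z_1,\dots,z_N)$.*

*Proof.* By Theorem 4.3 and the implicit function theorem, only existence remains to be proved.

Fix $x$. The triples consisting of admissible $(z_j)$, a target separated from $x$, and a positive duration form a convex open set $\mathcal U$.

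If $z_1>0$, the zero costate gives $u=0$ and $L=2(v^2+zy^2)$. This extremal is interlacing. Its angles are $\sqrt{z_j}\,t+O(1)$, so its endpoints are separated for large $T$. Thus some point of $\mathcal U$ is realized.

Join this point to the desired point by a smooth path in $\mathcal U$. If $b=0$, assume for now that all $y_j$ are nonzero at the desired target, and choose the starting point to have the same property. The sets $\{y_i=y_j=0\}$ have codimension two, so we can choose the path to avoid them.

By Theorem 4.3, the interlacing extremal continues smoothly along an initial part of the path. Its energy $V$ satisfies the first variation formula

$$
\tfrac12\,dV=\sum_j\lambda_j(T)\,d\psi_j(T)-h\,dT+\sum_j\Big(\int_0^TF_j\,dt\Big)dz_j .
$$

With $s$ as the path parameter, Lemmas 4.1 and 4.4 give

$$
|dV/ds|\le C\Lambda^{2\sigma}\le C'(1+V).
$$

By Gronwall's inequality, $V$ stays bounded. Hence so do $\Lambda$ and the initial costate. At the end of a maximal interval of continuation, a subsequence of the costates converges. Its limit is interlacing by Lemma 4.5, and Theorem 4.3 continues it further. The whole path is therefore realized.

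It remains to treat $b=0$ when some $y_j$ vanishes at $x'$. Let $x''$ be the state from which free motion reaches $x'$ in a short time $\varepsilon<T$. Then $(x,x'')$ is separated. All $y_j$ are nonzero at $x''$, because the zeros of $y_j$ are simple. So $x''$ is realized in time $T-\varepsilon$.

Continue along the free trajectory from $x''$ to $x'$, increasing the duration accordingly. By optimality, the energy is bounded by its value at $x''$. Lemmas 4.4 and 4.1(1) again bound the costate, and the same continuation argument reaches $x'$. ∎

For slow control of oscillators, neither the rotations nor the separation condition need to be imposed.

**Corollary 4.7.** *Suppose that $z_1>0$. Fix nonzero initial and final vectors for each system, and leave the total rotations free. For all sufficiently large $T$, minimizers exist, are finite in number, and are all interlacing.*

*Proof.* The free orbit of the initial vectors has compact closure. Apply Theorem 4.6 with sufficiently many additional turns. It shows that each point of this closure has a neighborhood that can be steered to the target in unit time at bounded cost. The infimum of $J$ is therefore bounded for $T\ge1$, and it is attained by weak compactness.

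In the coordinates $(\sqrt{z_j}\,y_j,v_j)$, the angular velocity is $\sqrt{z_j}+O(|u|)$. Every minimizer consequently satisfies

$$
\varphi_j(T)-\varphi_j(0)=\sqrt{z_j}\,T+O(\sqrt T).
$$

For large $T$ this leaves finitely many choices of rotations, all of them separated. Theorem 4.6 applies to each. ∎

*Remark.* The evolution matrices, regarded as elements of the universal cover of $SU(1,1)^N$, determine the final state. An interlacing control is therefore also the unique least energy control producing its own evolution matrices in that cover.

## V. Examples

*Example 1: one oscillator.* Let $N=1$, $a=1$ and $b=0$. The Dubrovin equation is $\dot\xi^2=-R(\xi)$ with $R$ cubic. The interlacing controls are thus Weierstrass extremals of the kind found in [1], or their degenerations.

This case also shows why (2) is needed. Put $m=v/y$. Then

$$
\dot m=u-z_1-m^2,\qquad \dot m^2=(m^2+z_1)^2-2\mu m+2h,
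$$

where the second identity holds along extremals. For an interlacing extremal the quartic is positive for every real $m$, since $\partial h/\partial p\ne0$ on $\Sigma$.

Take $z_1=0$, and steer $(-1,1)$ to $(1,1)$ with $\varphi$ going from $-\pi/4$ to $\pi/4$. Only one multiple of $\pi$ is passed. The transfer is possible in any time: choose an increasing $y$ with these boundary values, linear near its zero, and set $u=\ddot y/y$.

For an interlacing extremal, equality of the endpoint amplitudes gives

$$
\int_1^\infty m\left[\frac1{\sqrt{m^4-2\mu m+2h}}-\frac1{\sqrt{m^4+2\mu m+2h}}\right]dm=0 .
$$

Hence $\mu=0$ and $h>0$, so $T<2\int_1^\infty m^{-2}dm=2$. The conclusion of Theorem 4.6 therefore fails if the two multiples of $\pi$ in (2) are replaced by one.

Uniqueness can also fail without separation. Take $z_1=-1$, and steer $(1,0)$ to itself with no rotation. Then $y$ never vanishes, and

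$$
J=\int_0^T\big[\dot m^2+(m^2-1)^2\big]dt,\qquad m(0)=m(T)=\int_0^Tm\,dt=0 .
$$

This problem is invariant under $m\mapsto-m$. The function $m=0$ costs $T$, while a function with plateaus at $1$ and $-1$ has bounded cost. For large $T$ there are at least two minimizers.

*Example 2: simultaneous parametric resonance.* Choose integers $1\le n_1<\dots<n_N$ and real numbers $g_j$. We ask that $\psi_j$ make $n_j$ half turns and be amplified by $e^{g_j}$. In other words, $x'=x+(g,\pi n)$. This pair need not be separated.

**Corollary 5.1.** *For every $x$ and $T>0$, this transfer has a unique optimal control. The control is interlacing and $T$-periodic, and its energy does not depend on $x$.*

*Proof.* The pair $(x,\,x+3(g,\pi n))$ is separated. Take its interlacing extremal of duration $3T$, and let $\Sigma$ be the torus of Lemma 4.2.

The commuting flows of the $I_j$ identify the universal cover of $\Sigma$ with $\mathbb R^N$, as in the Liouville–Arnold theorem. In these coordinates the extremal flow and the deck transformations are translations. The translation for time $3T$ is the deck transformation $3\pi n$. Hence the translation for time $T$ is the deck transformation $\pi n$.

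Since $u$ and $\dot\ell$ are functions on $\Sigma$, they are $T$-periodic. The increment of $\ell$ over one period is therefore $g$.

Translations in $\ell$ and the flows of the $I_j$ act transitively on the graph of $dS$. They commute with the extremal flow and with the shift by $(g,\pi n)$. So every trajectory of this graph has the same increments. By (12) these trajectories are all uniquely optimal, and they have equal energy. ∎

*Example 3: prescribed eigenvalues.* Existence of a nearest potential with finitely many given eigenvalues was studied by Ilyasov and Valeev [14]. When the reference potential is zero, we obtain uniqueness for arbitrary data.

**Corollary 5.2.** *Let $1\le n_1<\dots<n_N$ and $z_1<\dots<z_N$. Consider the real potentials $u\in L^2(0,T)$ for which $z_j$ is the $n_j$th Dirichlet eigenvalue of $-d^2/dt^2+u$, for every $j$. Exactly one of them has least $L^2$ norm.*

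*Proof.* Take $a=1$ and $b=0$. By Sturm's oscillation theorem, the constraints are $\varphi_j(0)=0$ and $\varphi_j(T)=\pi n_j$, with the final amplitudes free. The admissible set is nonempty by Corollary 5.1. It is weakly closed, so a minimizer exists.

By Corollary 5.1, this minimizer is interlacing. By Theorem 4.3, its final amplitudes can be varied, and $\partial V/\partial\ell_j'=2\mu_j$. Minimality gives $\mu=0$.

The function $S$ is then independent of the amplitudes. Identity (12) applies with the same first term to every admissible potential, and it proves uniqueness. ∎

## VI. Conclusion

For any number of systems of the form (1), every separated transfer can be performed in any prescribed time and has exactly one energy optimal control. That control is identified among the extremals by the positivity of the form (7) at one point in each of $N$ intervals. It can be found by a continuation that meets no singular point. The theorem does not cover elliptic control terms, general transfers that are not separated, or arbitrary targets for the full evolution matrices.
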